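# The Marginal Likelihood of Dirichlet Process Normal Mixtures: Laplace's Formula and Sphere Packings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the complexity penalty in the marginal likelihood of a Dirichlet process location mixture of normals on $\mathbb R^d$, with fixed kernel variance. We assume that the true mixing density lies within constant factors of a normal mixture, that its logarithm decays at order $|\theta|^\beta$ for some $0<\beta\le2$, and that the base density has heavier tails. Laplace's approximation suggests a penalty equal to half the logarithm of a Fredholm determinant. To leading order, this value is an upper bound in every dimension, and it is attained for almost every member of a random family of smooth perturbations of the truth. On the line it is attained at *every* truth in the class. In each dimension $d\ge2$ it fails for normal data whose variance is large relative to that of the kernel. The reason is that the prior can place its atoms on lattices dual to dense sphere packings. For such data in dimension 24, the penalty is less than 0.6% of the Laplace value.

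## 1 Introduction

Marginal likelihoods are used to compare mixture models and to choose parameters that are not mixed over. Their appeal is that they penalize complexity automatically. For a nonparametric mixture, however, the size of the penalty is hard to determine.

Let $\phi_t$ be the $N(0,tI_d)$ density, let $\phi=\phi_1$, and write $m_F=\phi*F$. Suppose $X_1,\ldots,X_n$ are independent with density
$$m(x)=\int\phi(x-\theta)f(\theta)\,d\theta .$$
Any fixed kernel covariance reduces to this case by a linear change of variables. Let $\Pi$ be the Dirichlet process (DP) with precision $\alpha>0$ and base density $f_0$. The marginal likelihood and its penalty are
$$M_n=\int\prod_{i=1}^n m_F(X_i)\,d\Pi(F),\qquad \Omega_n=\sum_{i=1}^n\log m(X_i)-\log M_n. \tag{1.1}$$
The mean of $\Omega_n$ is the cumulative Kullback–Leibler (KL) risk of the Bayes predictive density.

Martin and Tokdar [14, Remark 4.2] interpret their recursive pseudo-likelihood as an approximation to $M_n$, and in [15] they suggest that it inherits the Bayesian Ockham's razor. Their first-order theory identifies the KL distance from $m$ to the model. That distance is zero for all correctly specified models, including the different kernel variances that give the same mixture [14, Remark 4.4]. Among such models, the Bayesian comparison rests entirely on $\Omega_n$. This exact Bayesian quantity is our subject.

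In a regular parametric model, Laplace's method gives a penalty of $\frac12\log n$ per parameter [4]. Watanabe [20] treats singular parametric models, and log determinants govern the corresponding bounds for Gaussian process priors [18]. For DP mixtures on the line, the prior mass estimates of Ghosal and van der Vaart [7] bound $\Omega_n$ by a power of $\log n$ under light tails. Bounds of this kind suffice for contraction rates, including the recent ones in [2]. In the other direction, Hairault, Robert and Rousseau [9] bound $M_n$ from above when the truth is a finite mixture. To our knowledge, no published result identifies the leading term of $\Omega_n$ when the mixing distribution has a density.

There is a natural candidate. Let $A$ be the operator on $L_2(\mathbb R^d)$ with kernel
$$A(x,\theta)=\phi(x-\theta)f(\theta)/\sqrt{m(x)},$$
and let $a_1\ge a_2\ge\cdots$ be its singular values. Replacing $f$ by $f(1+u)$ changes $m$ by $\sqrt m\,Au$, so $A^*A$ is the Fisher information. A formal Laplace approximation predicts $\Omega_n\approx\Psi(n)$, where
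$$\Psi(t)=\tfrac12\log\det(I+tA^*A)=\tfrac12\sum_j\log(1+ta_j^2). \tag{1.2}$$
The usual justification is unavailable, since the DP is carried by discrete measures, none of which has the form $f(1+u)$.

Under conditions A1–A3 of Section 2, $\Psi(n)$ has order $(\log n)^{1+d/2+d/\beta}$, and we prove the following.

1. In every dimension, $\Omega_n\le(1+o_P(1))\Psi(n)$. Equality holds for almost every member of a random family of smooth perturbations of $f$ (Theorems 3.3 and 3.4).
2. If $d=1$, then $\Omega_n/\Psi(n)\to1$ in probability, with no exceptional $f$ (Theorem 4.3).
3. If $d\ge2$ and $f=\phi_s$ with $s$ sufficiently large, then $\Omega_n/\Psi(n)$ is at most a constant less than one, with probability tending to one (Theorem 5.3).

A parameter count explains the role of dimension. An atom has $d+1$ parameters. A lattice of atoms can satisfy $2^d\Delta_d$ Fourier constraints per atom, where $\Delta_d$ is the best density of a lattice sphere packing. These two numbers are equal when $d=1$, and the second is larger for every $d\ge2$.

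Section 2 discretizes $\Psi$. Section 3 gives the results valid in all dimensions, and Section 4 treats the line. Section 5 applies the theory to normal data, and Section 6 discusses what remains open.

## 2 The information determinant

We assume the following throughout.

A1. For some $\beta\in(0,2]$, $ce^{-C|\theta|^\beta}\le f(\theta)\le Ce^{-c|\theta|^\beta}$.

A2. $f=rf^\circ$, where $c\le r\le C$ and $f^\circ=\phi_{t_0}*\nu_0$ for some $t_0>0$ and some probability measure $\nu_0$.

A3. The base density $f_0$ is positive, continuous and bounded, and $\log f_0(\theta)=o(|\theta|^\beta)$ as $|\theta|\to\infty$.

Here and below, $c$ and $C$ are positive constants independent of $n$, and $n$ is large. Condition A2 requires no smoothness. It holds for normal mixtures. It also holds, with $f^\circ=\phi*f$, whenever $f(\theta+t)\le Cf(\theta)$ for $|t|\le1$. Thus the normal, Laplace and logistic densities satisfy A1–A2. Any Student $t$ base density satisfies A3, and Remark 3.6 discusses normal bases.

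The symbol $\|\cdot\|$ denotes an $L_2$ or Euclidean norm. Put
$$L=\log n,\qquad k=L^{d/2+d/\beta},\qquad\Lambda=kL.$$
The densities $m$ and $f^\circ$ also satisfy A1. Let $Q=[-R,R]^d$ with $R=\lceil b_0L^{1/\beta}\rceil$, where $b_0\ge6$ is so large that $f<n^{-2}$ outside $Q$ and
$$\int_{Q^c}(1+|x|^2)\big(\sqrt f+\sqrt m\big)\,dx\le n^{-10}.$$

If $p=\phi_t*\nu$ is a probability density, Jensen's inequality for the posterior of the component mean gives $|\nabla\log p|^2\le(2/t)\log\{\phi_t(0)/p\}$. Hence
$$m,f^\circ\ge n^{-C}\quad\text{and}\quad|\nabla\log m|+|\nabla\log f^\circ|\le C\sqrt L\qquad\text{on }2Q. \tag{2.1}$$
We also use the identity
$$\phi(x-\theta)\phi_t(\theta-z)=\phi_{1+t}(x-z)\,\phi_\kappa\Big(\theta-\frac{tx+z}{1+t}\Big),\qquad\kappa=\frac t{1+t}. \tag{2.2}$$
With $t=t_0$ it gives $\phi(x-\theta)f^\circ(\theta)\le Cm(x)$. So $A^\circ(x,\theta)=A(x,\theta)/r(\theta)$ satisfies
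$$A^\circ(x,\theta)^2\le C\min\{m(x),\ \phi(x-\theta)f(\theta)\}. \tag{2.3}$$
In particular, $A$ is Hilbert–Schmidt and $\Psi$ is finite.

The first lemma is a sampling inequality of Plancherel–Pólya type.

**Lemma 2.1.** *Given $\delta_0\in(0,1)$, there is a mesh $h=2^{-l}\asymp L^{-1/2}$ with the following property. Let $Q_1,\ldots,Q_N$ be the dyadic cubes of side $h$ in $Q$, so that $N\asymp k$, and take any $\theta_j\in Q_j$. For $y\in L_2$ put*
$$G(\theta)=\int A^\circ(x,\theta)y(x)\,dx,\qquad S=h^d\sum_j|G(\theta_j)|.$$
*Then*
$$\int_{Q^c}|G|+\sum_j\int_{Q_j}|G-G(\theta_j)|\le\delta_0S+n^{-9}\|y\|, \tag{2.4}$$
$$\|G\|+\|G\|_\infty+\|\nabla G\|_\infty\le L^CS+n^{-9}\|y\|, \tag{2.5}$$
$$\|G\|_\infty\le L^C\|G\|+n^{-9}\|y\|. \tag{2.6}$$

*Proof.* By (2.2), $G=\phi_\kappa*\mu$ for a signed measure $\mu$ of total variation at most $C\int|y|\sqrt m\le C\|y\|$. Take a Schwartz function $\psi$ whose Fourier transform is one on the unit ball, and let $\psi_T=T^d\psi(T\cdot)$. Then
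$$G=\psi_T*G+e*\mu,\qquad e=\phi_\kappa-\psi_T*\phi_\kappa .$$
The transform of $e$ vanishes on $|\xi|\le T$, and each Schwartz seminorm of $e$ is $O(e^{-\kappa T^2/4})$. Take $T$ to be a large multiple of $\sqrt L$. Young's inequality gives
$$\|G\|_\infty+\|\nabla G\|_\infty\le L^C\min(\|G\|_1,\|G\|)+n^{-10}\|y\|$$
and, for $hT\le1$,
$$\int\sup_{|t|_\infty\le h}|G(\theta+t)-G(\theta)|\,d\theta\le ChT\|G\|_1+n^{-10}\|y\|.$$
By (2.3), $|G|\le C\sqrt f\,\|y\|$, so $\int_{Q^c}|G|\le Cn^{-10}\|y\|$. Choose $h$ with $ChT\le\delta_0/2$. The last display then implies $\|G\|_1\le2S+Cn^{-10}\|y\|$. Substituting this in the two displays proves all three claims. □

From now on $\delta_0$ is a sufficiently small constant. Define $B:\mathbb R^N\to L_2$ by $Bu=\sum_ju_jA^\circ(\cdot,\theta_j)$, so that $B^*y=(G(\theta_j))_j$.

**Lemma 2.2.** *Uniformly in the points $\theta_j$ and in $0<t\le n^2$,*
$$\Psi(t)=\tfrac12\log\det(I+tB^*B)+O(k\log L).$$
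*Moreover, $\Psi(n)\asymp\Lambda$.*

*Proof.* Let $b_j$ be the singular values of $B$. Since $A^*y=rG$, inequalities (2.5)–(2.6) and the min–max principle give
$$a_j\le L^Cb_j+n^{-8},\qquad b_j\le L^Ca_j+n^{-8},\qquad j\le N.$$
Applying (2.5) to $y$ orthogonal to the range of $B$ shows that every $A^\circ(\cdot,\theta)$ is within $n^{-9}$ of that range. Use this for $\theta\in Q$, and (2.3) for $\theta\notin Q$, to get $\sum_{j>N}a_j^2\le n^{-8}$. This proves the first claim, and also $\Psi(n)=O(\Lambda)$.

For the lower bound, take a cube of side $cL^{1/\beta}$ on which $f\ge n^{-1/8}$. Its Dirichlet eigenfunctions with eigenvalue at most $L/4$, extended by zero, span a space of dimension at least $ck$. For $w$ in this space, Plancherel's identity and Jensen's inequality give
$$\|A(w/f)\|^2\ge c\|\phi*w\|^2\ge cn^{-1/4}\|w\|^2\ge cn^{-1/2}\|w/f\|^2.$$
So at least $ck$ of the $a_j^2$ exceed $cn^{-1/2}$. □

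In particular, multiplying $t\le n$ by a factor $n^{o(1)}$ changes $\Psi(t)$ by $o(\Lambda)$.

## 3 Laplace's formula in arbitrary dimension

Write $H(p,q)=\|\sqrt p-\sqrt q\|$ for nonnegative integrable functions, and let
$$P(\varepsilon)=\Pi\{F:H(m_F,m)\le\varepsilon\}.$$
We first reduce the problem to these prior probabilities. The argument is standard; compare [7, 21].

**Lemma 3.1.** *Let $\varepsilon_\pm=n^{-1/2}L^{\pm b}$, with $b$ a sufficiently large constant. With probability tending to one,*
$$n^{-1}P(\varepsilon_-)\le e^{-\Omega_n}\le nP(\varepsilon_+)+e^{-L\Lambda}.$$
*Also, $\mathsf E\,\Omega_n\le1-\log P(\varepsilon_-)$.*

*Proof.* If $H(m_F,m)\le\varepsilon_-$, then $F$ gives mass at least $1/2$ to a fixed ball. Hence $\log(m/m_F)\le C(1+|x|^2)$. The inequality $t\log t-t+1\le C(1+\log^+t)(\sqrt t-1)^2$ now bounds the KL divergence by
$$K(m,m_F)\le CR^2\varepsilon_-^2+C\int_{Q^c}(1+|x|^2)m\le1/n.$$
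Let $Y$ be the penalty (1.1) for the prior conditioned on this Hellinger ball. Then $\Omega_n\le Y-\log P(\varepsilon_-)$. Jensen's inequality gives $\mathsf EY\le1$, and $\mathsf Ee^{-Y}\le1$ gives $\mathsf EY^-\le1$. This proves the left inequality and the bound on the mean.

Every $m_F$ satisfies $\|\partial^jm_F\|_\infty\le\sqrt{j!}$ for each multi-index $j$, by Fourier inversion. Expand to degree $\lceil L\rceil$ on each unit cube in $Q$ and round the coefficients. This shows that the mixtures with $H(m_F,m)>\varepsilon_+$ have a net, chosen among themselves, of radius $n^{-4}$ in the supremum norm on $Q$ and of size at most $\exp(L^C)$. Here $C$ does not depend on $b$.

For a member $p$ of the net, put $\bar p=(p+n^{-4})1_Q$. Then $\int\sqrt{m\bar p}\le e^{-\varepsilon_+^2/3}$, so
$$\Pr\Big\{\prod_i\bar p(X_i)/m(X_i)>e^{-n\varepsilon_+^2/3}\Big\}\le e^{-n\varepsilon_+^2/6}.$$
All observations lie in $Q$ with probability tending to one. For large $b$, a union bound therefore limits the contribution of $\{H>\varepsilon_+\}$ to $e^{-\Omega_n}$ to at most $e^{-L\Lambda}$. The remaining contribution has mean $P(\varepsilon_+)$, and Markov's inequality finishes the proof. □

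We use Ferguson's representation [6] $F=\gamma/\gamma(\mathbb R^d)$. The weights and locations of the atoms of $\gamma$ form a Poisson process with intensity
$$\alpha f_0(\theta)\,w^{-1}e^{-w}\,dw\,d\theta. \tag{3.1}$$
The total mass has a gamma distribution and is independent of $F$.

Part (b) of the next proposition is the source of the lattice effect. It fixes a finite approximation to $m$ only coarsely, and repairs the resulting error with a second, much lighter set of atoms.

**Proposition 3.2.** *Let $\varepsilon=n^{-1/2}L^{-b}$, with $b$ fixed.*

*(a) $-\log P(\varepsilon)\le\Psi(n)+o(\Lambda)$.*

*(b) Suppose $F_*=\sum_{i=1}^J\omega_i\delta_{z_i}$ satisfies $J=O(k)$, $n^{-2}\le\omega_i\le f(z_i)$ and $H(m_{F_*},m)\le n^{-1/2-c}$. Then, for every fixed $\tau\in(0,1)$,*
$$-\log P(\varepsilon)\le\tfrac12(d+1)J\tau L+\Psi(n^{1-\tau})+o(\Lambda).$$

*Proof.* Since $b$ is arbitrary, constant factors in the radius do not matter. Put $\eta=n^{-\tau/2}$. For (a), take $J=0$ and $\eta=1$. Let $M=J+N$.

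Consider labelled configurations of $M$ atoms with locations in $2Q$ and weights in $[\zeta,C]$, where $\zeta=n^{-C}\le n^{-3}$. Let $E$ be the set of those whose mixture is within $H$-distance $C\varepsilon$ of $m$.

The expected number of atoms of $\gamma$ heavier than $\zeta$ is $O(L)$. Independently of these atoms, the lighter ones have total mass at most $2\alpha\zeta$ with probability at least $1/2$. Normalizing $\gamma$ at most doubles the distance to $m$. Thus (3.1) gives
$$P(C'\varepsilon)\ge n^{-C}\,\frac{(c\inf_{2Q}f_0)^M}{M!}\int_E\prod_{j=1}^M\frac{dw_j}{w_j}\,d\theta_j. \tag{3.2}$$
By A3 and $M=O(k)$, the factor before the integral is $e^{-o(\Lambda)}$.

Choose the first $J$ atoms $(\omega_i',z_i')$ subject to
$$|z_i'-z_i|_\infty\le\eta L^{-b'},\qquad\Big|\log\frac{\omega_i'}{(1-\eta)\omega_i}\Big|\le\eta L^{-b'},$$
where $b'$ is a large constant. Choose the other $N$ locations $\theta_j\in Q_j$ arbitrarily. These choices contribute the factor
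$$(2\eta L^{-b'})^{(d+1)J}h^{dN}=\exp\{-\tfrac12(d+1)J\tau L-O(k\log L)\} \tag{3.3}$$
to the integral. Fix them. It remains to find enough choices for the last $N$ weights.

Put
$$\nu=\sum_i\omega_i'\delta_{z_i'}-(1-\eta)F_*,\qquad g=(m-\eta^{-1}m_\nu)/\sqrt m,\qquad c_j^0=\int_{Q_j}r.$$
In the notation of Lemma 2.1,
$$\langle y,g\rangle=\int Gr-\eta^{-1}\int\frac G{f^\circ}\,d\nu.$$
Each $z_i$ lies in $Q$. By (2.1) and $\omega_i\le f(z_i)$, the last term is at most $L^{C-b'}(\|G\|_\infty+\|\nabla G\|_\infty)$ in absolute value. For small $\delta_0$ and large $b'$, (2.4) and (2.5) therefore imply
$$|\langle y,g-Bc^0\rangle|\le\tfrac12\sum_jc_j^0|G(\theta_j)|+n^{-8}\|y\|.$$
The first term on the right is the support function of the compact convex set $\{Be:|e_j|\le c_j^0/2\}$. By the separation theorem, there are $c_j^1\in[c_j^0/2,3c_j^0/2]$ with $\|Bc^1-g\|\le n^{-8}$.

Give $\theta_j$ the weight $w_j=\eta f^\circ(\theta_j)(c_j^1+u_j)$, where $u$ ranges over the ellipsoid
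$$(ch^d)^{-2}\|u\|^2+(\eta/\varepsilon)^2\|Bu\|^2\le1. \tag{3.4}$$
For small $c$, these weights lie in $[\zeta,C]$ by (2.1). The whole configuration has mixture
$$(1-\eta)m_{F_*}+\eta m+\sqrt m\,e,\qquad\|e\|\le2\varepsilon.$$
Now $|\sqrt t-1|\asymp\min(|t-1|,|t-1|^{1/2})$ for $t\ge0$, and $x\mapsto\min(x,\sqrt x)$ is increasing and subadditive. Hence this mixture is within $H$-distance $C\varepsilon$ of $m$, and the configuration lies in $E$.

Finally, $dw_j/w_j\ge du_j$. By Lemma 2.2, the volume of (3.4) is $\exp\{-\Psi(n\eta^2)+O(k\log L)\}$. Combine this with (3.2), (3.3) and Fubini's theorem. □

Lemma 3.1 and part (a) give our first theorem.

**Theorem 3.3.** *Under A1–A3, in every dimension, $\Omega_n\le\Psi(n)+o_P(\Lambda)$.*

Next we show that this bound is typically attained, following the idea of Rissanen's parametric lower bound [17]. Fix a nonzero smooth function $\chi$ supported in $(0,1)^d$, with $0\le\chi\le1$. Let the $U_{i,z}$ be independent and uniform on $[-1,1]$, and put
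$$u(\theta)=\sum_{i\ge2}2^{-i^2}\sum_{z\in\mathbb Z^d}U_{i,z}\,\chi(2^i\theta-z),\qquad f_u=\frac{f(1+u)}{Z_u},$$
where $Z_u$ normalizes the density. The function $u$ is infinitely differentiable and $|u|\le1/2$, so $f_u$ satisfies A1–A2.

**Theorem 3.4.** *Assume A1–A3. For almost every $u$, if the true mixing density is $f_u$, then $\Omega_n/\Psi(n)\to1$ in probability. Here $\Psi$ may be computed from either $f$ or $f_u$.*

*Proof.* The singular values for $f$ and $f_u$ agree within constant factors, so the two versions of $\Psi(n)$ differ by $o(\Lambda)$. By Theorem 3.3, only a lower bound on $\Omega_n$ is needed.

Write $m_u=\phi*f_u$. Fix a density $p$, and let $\varepsilon=n^{-1/2}L^b$ with $b$ an integer. Condition on all coefficients except the vector $U\in[-1,1]^N$ belonging to the level-$l$ bumps $\chi_j$ in the cubes $Q_j$. Let $\widetilde B$ have columns $A\chi_j$. Then $(\widetilde B^*y)_j=\int Gr\chi_j$, so (2.4), with $\delta_0$ small, gives
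$$\|B^*y\|\le L^C\|\widetilde B^*y\|+n^{-8}\|y\|.$$
Hence $\frac12\log\det(I+t\widetilde B^*\widetilde B)\ge\Psi(t)-O(k\log L)$ for $t\le n^2$.

Divide the vectors $U$ with $H(m_u,p)\le\varepsilon$ into $O(1/\varepsilon)$ classes, in each of which $Z_u$ varies by at most $\varepsilon$. Since $m_u\le3m$, two members of one class satisfy
$$\|\widetilde B(U-U')\|\le C2^{l^2}\varepsilon,\qquad\|U-U'\|\le2\sqrt N.$$
Here $2^{l^2}=n^{o(1)}$. Each class is therefore contained in an ellipsoid of volume at most $\exp\{-\Psi(n)+o(\Lambda)\}$. It follows that
$$\sup_p\Pr\nolimits_u\{H(m_u,p)\le\varepsilon\}\le e^{-\Psi(n)+o(\Lambda)}.$$
Integrate over $p=m_F$ with respect to $\Pi$. Markov's inequality and the Borel–Cantelli lemma show that, for almost every $u$ and every integer $b$, eventually
$$\Pi\{H(m_F,m_u)\le\varepsilon\}\le n^2e^{-\Psi(n)+o(\Lambda)}.$$
Now apply Lemma 3.1. □

*Remark 3.5.* Since $\mathsf E\,\Omega_n^-\le1$, the last part of Lemma 3.1 shows that all our asymptotic bounds on $\Omega_n$ also hold for the cumulative KL risk $\mathsf E\,\Omega_n$.

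*Remark 3.6.* The tail requirement in A3 is used only in (3.2). If $\beta=2$ and $f_0=\phi_v$, it adds at most $C\Lambda/v+o(\Lambda)$ to the bounds in Proposition 3.2. So, for $\beta=2$, our theorems also hold for a normal base whose variance has a prior with unbounded support, bounded away from zero.

## 4 Exactness on the line

In this section $d=1$. We must show that no special arrangement of atoms has a larger prior probability than Laplace's formula predicts. A mixing measure that fits $m$ has a large Gram determinant, analogous to the moment determinants of Lindsay [13]. We show that this forces a large Jacobian for the weights and locations of some subset of its atoms.

For increasing $x,\theta\in\mathbb R^K$, let $V(x)=\prod_{i<j}(x_j-x_i)$ and
$$Z_v(x,\theta)=\frac{\det[\phi_v(x_i-\theta_j)]}{V(x)V(\theta)}.$$
The Harish-Chandra–Itzykson–Zuber formula [10] states that
$$Z_v(x,\theta)=\frac{(2\pi v)^{-K/2}}{v^{K(K-1)/2}\prod_{j<K}j!}\int e^{-\operatorname{tr}(X-U\Theta U^*)^2/(2v)}\,dU. \tag{4.1}$$
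Here $X=\operatorname{diag}(x)$, $\Theta=\operatorname{diag}(\theta)$, and $dU$ is Haar probability measure on the unitary group. The formula extends $Z_v$ continuously to repeated points.

We also use a theorem of Guionnet and Zeitouni [8]; see also [3, Section 2]. *If real diagonal $K\times K$ matrices $X_K,\Theta_K$ have uniformly bounded entries and convergent empirical spectral distributions, then*
$$K^{-2}\log\int e^{K\operatorname{tr}(X_KU\Theta_KU^*)}\,dU$$
*converges to a limit that depends only on the two limiting distributions.* The original theorem includes a condition of finite logarithmic energy. It is removed by adding $\epsilon j/K$ to the $j$th smallest entries, which makes the limiting densities bounded and changes the displayed quantity by $O(\epsilon)$.

**Lemma 4.1.** *Let $p\le CL$. Suppose all entries of $x,\theta\in\mathbb R^{2p}$ and $x',\theta'\in\mathbb R^p$ lie in one interval of length $C\sqrt L$. Suppose the empirical distribution functions of $x$ and $x'$ differ by at most $1/p$, and likewise for $\theta$ and $\theta'$. Then, uniformly,*
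$$\log Z_1(x,\theta)=4\log Z_2(x',\theta')+o(L^2).$$
*On such an interval, $\log Z_2$ is $O(\sqrt L)$-Lipschitz in each coordinate.*

*Proof.* Translate the interval to the origin. Since
$$\sum_{j<K}\log j!=\tfrac12K^2\log K-\tfrac34K^2+O(K\log(2K)),$$
the prefactors in (4.1) satisfy the claimed relation up to $O(L\log L)$.

For the integrals it suffices to argue along subsequences. If $p/L\to0$, both logarithms are $O(pL)=o(L^2)$. Otherwise, we may assume $p\ge cL$. Divide all entries by $\sqrt{2p}$ and pass to a subsequence on which their empirical distributions converge. In both integrals $Kv=2p$, so the cited theorem gives the same limit for the logarithm divided by $K^2$. This proves the relation. The Lipschitz bound follows by differentiating (4.1). □

Fix $W\ge1$ and $\delta\in(0,1)$. For an interval $I\subset Q$, let $I^+$ be its $5\sqrt L$-neighborhood. Define
$$D_I=\sup\ n^{K/2}\,\big|\det[A^\circ(x_i,\theta_j)]_{i,j\le K}\big|.$$
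The supremum is over $K\ge0$, points $x_i\in I$, and points $\theta_j\in I^+$ taken from a fixed grid as in Lemma 2.1. An empty determinant equals one. If $|I|\le W\sqrt L$, only $K\le C_WL$ can contribute.

Let $\gamma_I$ consist of the atoms of $\gamma$ in $I^+$ with weight greater than $n^{-5}$. Let $E_I$ be the event that $\gamma_I$ has at most $L\Lambda$ atoms and
$$|m_{\gamma_I}-m|+|m_{\gamma_I}'-m'|\le n^{\delta-1/2}\sqrt m+n^{\delta-1}\qquad\text{on }I. \tag{4.2}$$

**Lemma 4.2.** *Uniformly over intervals $I\subset Q$ with $|I|\le W\sqrt L$,*
$$\log\Pr(E_I)\le-\log D_I+C_W\delta L^2+o(L^2).$$

*Proof.* For a finite measure $\mu$, define the positive semidefinite kernel
$$\rho_\mu(x,y)=\int\sqrt{\phi(x-\theta)\phi(y-\theta)}\,d\mu(\theta)=m_\mu\Big(\frac{x+y}2\Big)e^{-(x-y)^2/8},$$
and put
$$q(x,y)=\frac{\sqrt n\,\rho_f(x,y)}{\{m(x)m(y)\}^{1/4}}.$$
Write $\rho_\mu[x]$ and $q[x]$ for the matrices of these kernels at the entries of a vector $x$. Note that $\sqrt\phi$ is a constant multiple of $\phi_2$.

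*Step 1: a large Gram determinant.* Take increasing $x,\theta$ attaining at least $D_I/2$. Expanding along a row if necessary, at a cost of $e^{O(L)}$, we may assume $K=2p$. Split each vector into its entries of odd and even index.

For $i<j<K$ of opposite parity, $x_j-x_i\le x_{j+1}-x_i$. The pairs $(i,j+1)$ so obtained are exactly the pairs of equal parity. Thus
$$V(x)\le(C\sqrt L)^K\,V(x^{\rm odd})^2V(x^{\rm even})^2,$$
and the same holds for $\theta$. Lemma 4.1 now gives
$$\det[\phi(x_i-\theta_j)]\le e^{o(L^2)}\prod_{e\in\{{\rm odd,even}\}}\det\Big[\sqrt{\phi(x_i^e-\theta_j^e)}\Big]^2. \tag{4.3}$$

By the integral form of the Cauchy–Binet formula,
$$\det\rho_f[x^e]=\int_{t_1<\cdots<t_p}\det\Big[\sqrt{\phi(x_i^e-t_j)}\Big]^2\prod_jf(t_j)\,dt.$$
Restrict this integral to $t=\theta^e+u$ with $0<u_1<\cdots<u_p<L^{-1/2}$. There $V(t)\ge V(\theta^e)$. By Lemma 4.1, A2 and (2.1), the other factors change by at most $C^p$. Hence
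$$\det\rho_f[x^e]\ge e^{-o(L^2)}\det\Big[\sqrt{\phi(x_i^e-\theta_j^e)}\Big]^2\prod_jf^\circ(\theta_j^e).$$
With (4.3), this yields $D_I\le e^{o(L^2)}\det q[x^{\rm odd}]\det q[x^{\rm even}]$.

*Step 2: stability.* Keep the half with the larger determinant. Among its subsets, choose one maximizing $n^{-2\delta p}\det q[x]$, where $x$ now denotes the subset and $p$ its size. Then
$$2\log\det q[x]\ge\log D_I-C_W\delta L^2-o(L^2). \tag{4.4}$$
If $p=0$, the lemma follows. Otherwise, maximality shows that every diagonal entry of $q[x]^{-1}$ is at most $n^{-2\delta}$. So the least eigenvalue of $q[x]$ is at least $n^{2\delta}/p$. In particular, $m(x_i)\ge1/n$.

Use (4.2) and $\rho_f(x,y)\le\sqrt{m(x)m(y)}$. On $E_I$, replacing $\rho_f$ by $\rho_{\gamma_I}$ changes each entry of $q[x]$ by at most $2n^\delta$. Therefore
$$\det\rho_{\gamma_I}[x]\ge2^{-p}\det\rho_f[x].$$
The Cauchy–Binet expansion of the left side has at most $(L\Lambda)^p=e^{o(L^2)}$ terms. So $\gamma_I$ contains $p$ atoms $(w_j,\theta_j)$, with $\theta_1<\cdots<\theta_p$, such that
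$$\Big(\prod_jw_j\Big)\det\Big[\sqrt{\phi(x_i-\theta_j)}\Big]^2\ge e^{-o(L^2)}\det\rho_f[x]. \tag{4.5}$$

*Step 3: change of variables.* For $\mu=\sum_{j\le p}w_j\delta_{\theta_j}$, put
$$Y(w,\theta)=\big(m_\mu(x_i),\,m_\mu'(x_i)\big)_{i\le p}.$$
This map is injective on positive weights and increasing locations. Indeed, a nonzero exponential sum with at most $2p$ terms has at most $2p-1$ real zeros, counted with multiplicity.

Letting points coalesce in pairs in the definition of $Z_1$ shows that the absolute Jacobian is
$$\mathcal J=\Big(\prod_jw_j\Big)V(x)^4V(\theta)^4Z_1(x^{(2)},\theta^{(2)}),$$
where the superscript repeats each entry twice. By Lemma 4.1, inequality (4.5) implies
$$\mathcal J\prod_jw_j\ge e^{-o(L^2)}(\det\rho_f[x])^2. \tag{4.6}$$

Bound $\Pr(E_I)$ by the expected number of tuples in $\gamma_I$ for which (4.5) and (4.2) hold. By the Mecke formula [12, Theorem 4.4], this expectation is computed by adding a tuple to an independent copy of the process and integrating the tuple against (3.1). That intensity is at most
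$$C^p\prod_j\frac{dw_j\,d\theta_j}{w_j}=\frac{C^p\,dY}{\mathcal J\prod_jw_j}.$$
Given the other atoms, (4.2) confines $Y$ to a box of volume at most $\prod_i16n^{2\delta-1}m(x_i)$. By (4.6),
$$\Pr(E_I)\le e^{o(L^2)}\,\frac{n^{(2\delta-1)p}\prod_im(x_i)}{(\det\rho_f[x])^2}=e^{o(L^2)}\,\frac{n^{2\delta p}}{(\det q[x])^2}.$$
Now apply (4.4). □

**Theorem 4.3.** *If $d=1$ and A1–A3 hold, then $\Omega_n/\Psi(n)\to1$ in probability. That is,*
$$\log M_n=\sum_{i=1}^n\log m(X_i)-\big\{\tfrac12+o_P(1)\big\}\log\det(I+nA^*A).$$

*Proof.* By Theorem 3.3 and Lemma 3.1, it suffices to show that $\log P(\varepsilon_+)\le-\Psi(n)+o(\Lambda)$.

Partition $Q$ alternately into blocks of length $W\sqrt L$ and gaps of length $11\sqrt L$, starting with a block. The last interval may be shorter. We first compare $\Psi(n)$ with the $D_I$.

For positive semidefinite matrices, the map $X\mapsto\log\det(\mathrm{Id}+X)$ is subadditive. Apply this to $nB^*B$, splitting the integral over $x$ according to the partition. By (2.3), the part $x\notin Q$ is negligible. For $x\in I$, so are the columns with $\theta_j\notin I^+$: their combined operator norm is at most $n^{-2}$. If $B_I$ is the remaining operator, then
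$$\det(\mathrm{Id}+nB_I^*B_I)=\sum_S\frac{n^{|S|}}{|S|!}\int_{I^{|S|}}\det[A^\circ(x_i,\theta_j)]_{j\in S}^2\,dx\le e^{C_WL}D_I^2,$$
where $S$ runs over subsets of the grid points in $I^+$. Each gap has $\log D_I\le CL^2$, and there are at most $2R/(W\sqrt L)$ gaps. Lemma 2.2 therefore gives
$$\Psi(n)\le\sum_{\text{blocks }I}\log D_I+C\Lambda/W+o(\Lambda), \tag{4.7}$$
with $C$ independent of $W$.

Next, $|\gamma(\mathbb R)-1|\le1/n$ has probability at least $c/n$ and is independent of $F$. Hence
$$P(\varepsilon_+)\le Cn\Pr(E),\qquad E=\{H(m_\gamma,m)\le2\varepsilon_+,\ \gamma(\mathbb R)\le2\}.$$
By (3.1) and exponential Markov inequalities, outside an event of probability $e^{-cL\Lambda}$ there are at most $L\Lambda$ atoms heavier than $n^{-5}$, and the others have total mass at most $n^{-5}L\Lambda$. We claim that, outside this exceptional event, $E$ implies every $E_I$.

Put $g=m_\gamma-m$ and $\ell=n^{-\delta/4}$. On $E$, the Cauchy–Schwarz inequality and (2.1) give, for $x\in Q$,
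$$\int_x^{x+\ell}|g|\le L^C\big\{\sqrt{m(x)/n}+1/n\big\}.$$
Also $\|g^{(j)}\|_\infty\le C_j$. Taylor's theorem and equivalence of norms on polynomials of degree less than $j$ yield
$$|g(x)|+\ell|g'(x)|\le C_j\Big(\ell^{-1}\int_x^{x+\ell}|g|+\ell^j\Big).$$
With $j\ge1+8/\delta$, this gives (4.2) for $m_\gamma$, with half the stated right side. Replacing $\gamma$ by $\gamma_I$ changes the left side on $I$ by at most $n^{-2}$. This proves the claim.

The neighborhoods $I^+$ of different blocks are disjoint, so their events $E_I$ are independent. There are $O(\Lambda/L^2)$ blocks. Lemma 4.2 and (4.7) give
$$\log P(\varepsilon_+)\le-\Psi(n)+\{C/W+C_W\delta+o(1)\}\Lambda.$$
Let $n\to\infty$, then $\delta\to0$, and finally $W\to\infty$. □

## 5 Applications to normal data

Let $f=\phi_s$, so that $m=\phi_{1+s}$ and A1–A2 hold with $\beta=2$. Define $\lambda>0$ by $\sinh\lambda=(2s)^{-1/2}$. In each coordinate, $A$ is proportional to
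$$\exp\Big\{-\frac{1+2s}{4(1+s)}x^2-\frac{1+s}{2s}\theta^2+x\theta\Big\}.$$
Rescaling $x$ and $\theta$ turns this into the Mehler kernel
$$\exp\big[-\{(x^2+\theta^2)\cosh\lambda-2x\theta\}/(2\sinh\lambda)\big].$$
So the singular values of $A$ are $Ce^{-\lambda(j_1+\cdots+j_d)}$ for nonnegative integers $j_i$. Summing in (1.2) gives
$$\Psi(t)\sim\frac{(\frac12\log t)^{d+1}}{(d+1)!\,\lambda^d}\qquad(t\to\infty). \tag{5.1}$$

### 5.1 Comparing models on the line

Rescaling the data in Theorem 4.3 gives an explicit answer for an unidentified family of the kind noted in [14, Remark 4.4].

**Corollary 5.1.** *Let the data be $N(0,\sigma_0^2)$ and let the kernel have fixed variance $\sigma^2<\sigma_0^2$. Suppose $f_0$ satisfies A3 with $\beta=2$. Then, in probability,*
$$\frac{\Omega_n}{(\log n)^2}\longrightarrow\frac1{8\operatorname{arsinh}\big(\sigma/\sqrt{2(\sigma_0^2-\sigma^2)}\,\big)}.$$

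All these models contain the truth, but their penalties differ at order $(\log n)^2$. The limit depends on neither $\alpha$ nor $f_0$. A parametric normal model with a positive continuous prior has penalty $O_P(\log n)$. So the same formula gives the leading term of its log Bayes factor against the DP mixture.

### 5.2 Lattices in higher dimensions

Let $\Delta_d$ be the largest density of a lattice sphere packing in $\mathbb R^d$, and put
$$\varrho_d=\frac{d+1}{2^d\Delta_d},\qquad D_n=\frac{(L/2\lambda)^d}{d!}.$$
Asymptotically, $D_n$ is the number of singular values exceeding $n^{-1/2}$. Thus it is the effective number of parameters in Laplace's formula.

We have $\varrho_1=1$. Ball [1] proved that $2^d\Delta_d\ge2(d-1)\sum_{j\ge1}j^{-d}$, so $\varrho_d<1$ for every $d\ge2$.

The next lemma fits $m$ using about $\varrho_dD_n$ parameters. Sampling on the dual of a dense packing goes back to Petersen and Middleton [16]. A related comparison of constraints and degrees of freedom appears in the study of stealthy point patterns [19].

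**Lemma 5.2.** *For each $\epsilon>0$ and all sufficiently large fixed $s$, there are measures $F_*$ satisfying the conditions of Proposition 3.2(b) with*
$$(d+1)J\le(\varrho_d+\epsilon)D_n$$
*for all large $n$.*

*Proof.* Put $t=\sqrt s$ and $\kappa=t/(1+t)$. Fix an integer $p$, and divide the ball of radius $\sqrt{2sL}$ into $p$ shells $S_1,\ldots,S_p$ of equal width. Define
$$f_i=\phi_t*(\phi_{s-t}1_{S_i}),\qquad\kappa T_i^2=\Big\{1+\frac1p-\Big(\frac{i-1}p\Big)^2\Big\}L.$$
Gaussian tail bounds give
$$\int f_i\le L^Cn^{-((i-1)/p)^2},\qquad\int\Big(f-\sum_if_i\Big)\le L^Cn^{-s/(s-t)}.$$

Scale a densest packing lattice to have minimum distance $T_i$, and let $\Gamma_i$ be $2\pi$ times its dual. If $v_d$ is the volume of the unit ball, the covolume $|\Gamma_i|$ satisfies
$$|\Gamma_i|^{-1}=\frac{v_dT_i^d}{(2\pi)^d\,2^d\Delta_d}.$$
Put $F_i=|\Gamma_i|\sum_{\theta\in\Gamma_i}f_i(\theta)\delta_\theta$. Poisson summation gives, uniformly in $y$,
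$$|\Gamma_i|\sum_{\theta\in\Gamma_i}\phi_\kappa(\theta-y)=1+O(e^{-\kappa T_i^2/2}).$$
By (2.2), the ratio $m_{F_i}/m_{f_i}$ satisfies the same estimate. Hence
$$H^2(m_{F_i},m_{f_i})\le Ce^{-\kappa T_i^2}\int f_i\le L^Cn^{-1-1/p}.$$

List the atoms of all the $F_i$, and obtain $F_*$ by deleting those of weight less than $n^{-2}$. Every weight is at most $f(\theta)$, and the deleted mass is at most $L^Cn^{-2}$. Since $H^2$ is subadditive in its pair of arguments, $H(m_{F_*},m)\le n^{-1/2-c}$.

A surviving atom of $F_i$ lies in the $2\sqrt{tL}$-neighborhood $S_i^+$ of $S_i$. Thus
$$J\le(1+o(1))\sum_i\operatorname{vol}(S_i^+)/|\Gamma_i|.$$
Relative to the outer radius, this enlargement has width $\sqrt2\,s^{-1/4}$. Divide the bound on $J$ by $(2s)^{d/2}L^d$, and let $n$, then $s$, then $p$ tend to infinity. The limit is
$$\frac{v_d}{(2\pi)^d2^d\Delta_d}\int_{|z|<1}(1-|z|^2)^{d/2}\,dz=\frac{v_{2d}}{(2\pi)^d2^d\Delta_d}=\frac1{2^dd!}\cdot\frac1{2^d\Delta_d}.$$
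Since $\lambda\sim(2s)^{-1/2}$, the same normalization of $D_n$ tends to $1/(2^dd!)$. Choosing first $p$ and then $s$ sufficiently large proves the lemma. □

**Theorem 5.3.** *Let $d\ge2$, and put*
$$c_d=\varrho_d\big(d+1-d\varrho_d^{1/d}\big).$$
*Then $c_d<1$. For every $\epsilon>0$ there is $s_0$ with the following property. If $f=\phi_s$ with $s\ge s_0$, and $f_0$ satisfies A3 with $\beta=2$, then*
$$\Pr\{\Omega_n\le(c_d+\epsilon)\Psi(n)\}\longrightarrow1.$$

*Proof.* By (5.1), $\Psi(n)\sim D_nL/\{2(d+1)\}$ and $\Psi(n^{1-\tau})\sim(1-\tau)^{d+1}\Psi(n)$. Combine Lemma 3.1, Proposition 3.2(b) and Lemma 5.2, the last with tolerance $\epsilon'$. This gives
$$\frac{\Omega_n}{\Psi(n)}\le(d+1)(\varrho_d+\epsilon')\tau+(1-\tau)^{d+1}+o_P(1).$$
The strictly convex function $(d+1)\varrho_d\tau+(1-\tau)^{d+1}$ equals one at zero. Its minimum is attained at $\tau=1-\varrho_d^{1/d}\in(0,1)$ and equals $c_d$. Take this $\tau$ and $\epsilon'<\epsilon/(d+1)$. □

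The classical packing densities [5] give the following bounds.

| $d$ | Lattice | $\Delta_d$ | $c_d$ is less than |
|---|---|---|---|
| 2 | hexagonal | $\pi/\sqrt{12}$ | 0.977 |
| 3 | face-centered cubic | $\pi/\sqrt{18}$ | 0.924 |
| 8 | $E_8$ | $\pi^4/384$ | 0.382 |
| 24 | Leech | $\pi^{12}/12!$ | 0.0056 |

In general, $c_d\le\varrho_d\{1+\log(1/\varrho_d)\}$. Klartag's bound $2^d\Delta_d\ge cd^2$, with $c$ universal [11], therefore gives $c_d=O((\log d)/d)$.

## 6 Discussion

Under A1–A3, the Fredholm determinant (1.2) plays the role of the BIC penalty for a DP normal mixture. It gives the leading term at every truth on the line, and at typical truths in all dimensions. In dimension two and higher, the exceptions include normal distributions of large variance. There the DP predicts better than the effective parameter count suggests.

Theorem 5.3 is an upper bound. We have not determined the exact constant for normal data when $d\ge2$, nor shown that posterior draws themselves resemble lattices. Compactly supported mixing densities fall outside A1. For a normal base with fixed variance, the exact constant is also left open, since placing atoms in the tails may then contribute at leading order.

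Finally, the results concern the exact marginal likelihood at a fixed kernel. They give a benchmark for the recursive approximation of [14, 15]: to reproduce the Bayesian penalty to leading order on the line, its error in the log marginal likelihood must be $o_P\{(\log n)^{3/2+1/\beta}\}$.
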